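# Noise-Seeded Oracles for Zeroth-Order Optimisation: When Deterministic Gradient Estimation Is Minimax Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a deterministic method can estimate the gradient of a $\beta$-Hölder smooth function on $\mathbb R^d$ from $N$ noisy function values. The noise has conditional mean zero and bounded conditional variance; it may vanish, be discrete, or depend on the past. We take $N$ at least of order $d^2$, with an extra logarithmic factor when $\beta\le2$, and write the mean-square error as $(d^a/N)^{(\beta-1)/\beta}$. Randomised oracles have optimal exponent $a=2$. The best fixed stencil has $a=2+1/(\beta-1)$, up to factors logarithmic in $N$. Our main result is that, for $\beta>2$, a deterministic oracle with a bounded number of rounds attains $a=2$ without logarithmic loss. It yields a deterministic minimax-optimal method for well-conditioned strongly convex problems. For $1<\beta\le2$, the optimal deterministic exponent is $\beta/(\beta-1)$, again up to logarithms. Randomisation therefore improves the exponent exactly when $\beta<2$. All results count function evaluations only.

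## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d}f(x)$$
when only noisy values of $f$ are available. Most zeroth-order (ZO) methods for it pass a finite-difference gradient estimate to a first-order algorithm. The estimates with the best known dependence on $d$ use random directions.

Farzin, Pun, Braun and Shames [1] proposed replacing the random directions by a fixed spherical design. With exact function values, their oracle has no sampling error. They left the noisy setting open, which raises a more general question: can any deterministic oracle match the randomised ones under noise?

For a fixed set of evaluation points the answer is negative, whatever the set. However, an adaptive deterministic method can let the observed noise choose its next directions. This is easy for independent continuous noise, which supplies unlimited random bits. Under the usual martingale assumption it is not, because the noise can distort the measurements while supplying almost no randomness.

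We show that the outcome depends on the smoothness order $\beta$. Write the minimax mean-square error as $(d^a/N)^{(\beta-1)/\beta}$, so that $d^a$ is the dimension factor in the evaluation cost. Under the assumptions of Theorem 1, the exponent $a$ is as follows. A star means that the bounds match up to logarithmic factors.

| Oracles | $1<\beta\le2$ | $\beta>2$ |
|---|---|---|
| Fixed stencil | $2+\frac1{\beta-1}$ (\*) | $2+\frac1{\beta-1}$ (\*) |
| Deterministic | $\frac{\beta}{\beta-1}$ (\*) | $2$ |
| Randomised | $2$ | $2$ |

For example, with a Lipschitz Hessian ($\beta=3$), every spherical-design oracle pays $d^{5/2}$ up to logarithms. Three deterministic rounds reduce this to the optimal $d^2$. For $\beta>3$, two rounds suffice.

### 1.1 Related work

**Noisy gradient estimation.** The classical deterministic estimators are the coordinate differences of Kiefer and Wolfowitz [2] and their higher-order versions [3]. In our setting they give $a=2+1/(\beta-1)$, and we know of no better earlier deterministic exponent. Deterministic perturbation sequences were studied in [4].

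Random perturbations were used in [5, 6, 7], and their smaller bias is documented in [8]. The factor $d^2$ for highly smooth problems appears in [9]. Loginov et al. [10] recently proved it optimal for strongly convex optimisation with $\beta>2$. Their optimal method uses random orthonormal frames.

**The price of determinism.** Deterministic lower bounds are known for exact function values in convex [11] and smooth nonconvex [12] optimisation, and for local oracles in nonsmooth nonconvex optimisation [13, 14]. These concern noiseless oracles. Our adaptive lower bound combines a resisting oracle, as in [13, 14], with the rare-event distributions used in heavy-tailed mean estimation [15].

**Randomness from observations.** Randomisation can be recovered from independent identically distributed observations [16], and can be eliminated in atomless decision problems [17]. For dependent sources, even extracting one nearly fair bit can be impossible [18]. We borrow two ideas from complexity theory: using the input as a seed [19], and using samplers with very few bad seeds [20]. The new ingredients are a test which either certifies a vector estimate or returns an unpredictable seed, and an iteration which enlarges that seed.

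### 1.2 Contributions

We make three contributions.

1. We construct a deterministic oracle that is minimax optimal for $\beta>2$. For $1<\beta\le2$, it is optimal among deterministic oracles up to logarithms.
2. We show that the minimax optimisation rate of [10] is attained without randomisation.
3. We prove the lower bounds in the table. For $1<\beta<2$, they extend to a polynomial gap between deterministic and randomised methods for finding stationary points.

Section 2 gives the model and the main theorem. Section 3 constructs the oracle, and Section 4 applies it to optimisation. Section 5 contains the lower bounds, and Section 6 discusses the limitations.

### Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix or tensor. The standard basis is $e_1,\dots,e_d$, with $d\ge2$. We fix a $1/4$-net $\mathcal N$ of the unit sphere with $|\mathcal N|\le9^d$. For $\beta>1$, put
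$$q=\lceil\beta\rceil-1,\qquad \tau=\beta-1,\qquad \bar\tau=\min\{\tau,2\}.$$
Unless stated otherwise, $c,C>0$ depend only on $\beta$ and may change from line to line.

## 2 Preliminaries

### 2.1 The model and the main theorem

**Assumption 1.** The function $f\in C^q(\mathbb R^d)$ satisfies $\|\nabla^qf(x)-\nabla^qf(y)\|\le L\|x-y\|^{\beta-q}$ for all $x,y$.

**Assumption 2.** The $t$-th evaluation returns $f(x_t)+\xi_t$. Conditionally on the earlier answers and on any internal randomness of the method, $\xi_t$ has mean zero and variance at most $\sigma^2$.

A *gradient oracle* knows $\beta$ and $L,\sigma>0$. It makes at most $N$ evaluations anywhere in $\mathbb R^d$ and returns an estimate $\widehat g$ of $\nabla f(0)$. Other points are handled by translation.

The oracle is *deterministic* if its queries and output are measurable functions of the earlier answers. A *round* is an ordered list of queries chosen before any of them is answered. A *fixed stencil* is a deterministic oracle with one round and arbitrary post-processing. This includes the oracles of [1], with any number of repetitions.

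Let $\mathcal R_{\rm fix}$, $\mathcal R_{\rm det}$ and $\mathcal R_{\rm rand}$ denote
$$\inf\ \sup\ \mathbb E\|\widehat g-\nabla f(0)\|^2 .$$
The infimum is over fixed stencils, deterministic oracles and randomised oracles, respectively. The supremum is over all functions and noises satisfying Assumptions 1 and 2. Define
$$\Phi(a)=L^{2/\beta}\Big(\frac{d^a\sigma^2}{N}\Big)^{\tau/\beta},\qquad
\Lambda=\begin{cases}1,&\beta>2,\\ \log^3(2d),&1<\beta\le2.\end{cases}$$

**Theorem 1.** *Let $\beta>1$ and $N\ge C\Lambda d^2$. Then*
$$c\max\Big\{\Phi(2),\frac{\Phi(\beta/\tau)}{\log^3N}\Big\}\le\mathcal R_{\rm det}\le C\Lambda\,\Phi\big(\max\{2,\beta/\tau\}\big),\tag{1}$$
$$c\,\frac{\Phi(2+1/\tau)}{\log^3N}\le\mathcal R_{\rm fix}\le C\,\Phi(2+1/\tau),\tag{2}$$
$$c\,\Phi(2)\le\mathcal R_{\rm rand}\le C\,\Phi(2).\tag{3}$$
*The upper bound in (1) uses at most $2+\lfloor1/(\beta-2)\rfloor$ rounds if $\beta>2$, and $O(\log d)$ rounds otherwise.*

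The theorem is the combination of Theorem 5, Proposition 7 and Theorem 9 below.

### 2.2 Radial differences

Let $\rho_l=l/q$ for $0\le l\le q$. Let $c_0,\dots,c_q$ solve the Vandermonde system
$$\sum_lc_l\rho_l^k=\mathbf 1\{k=1\},\qquad 0\le k\le q.$$
Let $F$ be $f$ minus its Taylor polynomial of degree $q$ at $0$. Assumption 1 gives
$$\|\nabla^jF(x)\|\le L\|x\|^{\beta-j},\qquad0\le j\le q.\tag{4}$$
For a unit vector $u$ and a radius $\mu>0$,
$$\frac1\mu\sum_lc_lf(\mu\rho_lu)=\langle\nabla f(0),u\rangle+R_\mu(u),\qquad R_\mu(u)=\frac1\mu\sum_lc_lF(\mu\rho_lu).\tag{5}$$
Moreover, $|R_\mu(u)|\le C_1L\mu^\tau$, where $C_1=\sum_l|c_l|$.

A *measurement along $u$* is the average of $n$ consecutive noisy evaluations of the left side of (5). It costs $(q+1)n$ function values. The errors of successive measurements are martingale differences with conditional variance at most
$$v^2=\frac{\sigma^2}{n\mu^2}\sum_lc_l^2.\tag{6}$$

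## 3 The Noise-Seeded Oracle

The oracle starts with coordinate differences and tests the result. If the test accepts, the noise contributes little, which permits a small radius and compensates for the large bias factor. If it rejects, it produces a seed. The seed selects denser directions, which have smaller bias and can tolerate more noise. A further rejection then produces a more unpredictable seed.

### 3.1 Sparse designs

For $1\le s\le d$, let $\mathcal U_s$ consist of the vectors with exactly $s$ nonzero entries, each equal to $\pm s^{-1/2}$. This set is antipodal and has at most $(2d)^s$ points. A uniform $u\in\mathcal U_s$ satisfies $d\,\mathbb E[uu^\top]=I_d$, so $\mathcal U_s$ is a spherical $3$-design.

**Lemma 2 (Bias of sparse designs).** *For $u$ uniform on $\mathcal U_s$,*
$$\big\|d\,\mathbb E[R_\mu(u)u]\big\|\le CL\mu^\tau\big(1+\sqrt d\,s^{-\bar\tau/2}\big).$$

*Proof.* Fix $0<t\le\mu$ and a coordinate $i$. Put $H=\partial_iF$, $a=t/\sqrt s$ and $\gamma=L\mu^\tau s^{-\bar\tau/2}$. Whenever $\|z\pm h\|\le\mu$ and $\|h\|\le a$,
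$$\Big|\frac{H(z+h)+H(z-h)}2-H(z)\Big|\le\gamma.\tag{7}$$
For $\tau\le2$, this holds because Assumption 1 bounds the left side by $La^\tau$. For $\tau>2$, inequality (4) with $j=3$ bounds it by $L\mu^{\beta-3}a^2$.

Let $J=i$ if $u_i\neq0$, and otherwise let $J$ be uniform on the support of $u$. Write $tu=z+\epsilon ae_J$ with $z_J=0$. The sign $\epsilon$ is uniform and independent of $(z,J)$. Hence (7) gives
$$|\mathbb EH(tu)-\mathbb EH(z)|\le\gamma.$$

The event $J=i$ has probability $s/d$ and is independent of $z$. Indeed, whether or not it occurs, $z$ is uniform among the vectors with $s-1$ nonzero entries $\pm a$ and $z_i=0$. Therefore
$$d\,\mathbb E[F(tu)u_i]=t\,\mathbb E\,\frac{F(z+ae_i)-F(z-ae_i)}{2a}.$$
The quotient is the average of $H$ over a segment centred at $z$, so it is within $\gamma$ of $H(z)$ by (7). Collecting the coordinates,
$$\big\|d\,\mathbb E[F(tu)u]-t\,\mathbb E\nabla F(tu)\big\|\le2t\sqrt d\,\gamma.$$
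Since $\|\nabla F(tu)\|\le L\mu^\tau$ and $F(0)=0$, the claim follows from (5). ∎

### 3.2 A table of stencils

The design $\mathcal U_s$ is too large to evaluate. We assign a short list of its points to each possible seed, using the standard probabilistic construction of samplers (cf. [20]). Put $K=400d^2$.

**Lemma 3 (Few bad seeds).** *Let $\Omega$ be a set with $|\Omega|\le e^{3d}$. There are lists $u^\omega_1,\dots,u^\omega_K\in\mathcal U_s$, one for each $\omega\in\Omega$, such that:*

*(i) $\frac dK\sum_tu_t^\omega(u_t^\omega)^\top\succeq\frac12I_d$ for every $\omega$;*

*(ii) for every $R:\mathcal U_s\to[-1,1]$, fewer than $|\mathcal U_s|$ seeds $\omega$ satisfy*
$$\Big\|\frac dK\sum_tR(u_t^\omega)u_t^\omega-d\,\mathbb E[R(u)u]\Big\|>1.\tag{8}$$

*Proof.* Draw all entries independently and uniformly. For a unit vector $w$, both $dR(u)\langle u,w\rangle$ and $d\langle u,w\rangle^2$ are bounded by $d$ in absolute value and have second moment at most $d$. By Bernstein's inequality, an average of $K$ copies of either deviates from its mean by more than $1/4$ with probability at most $2e^{-K/(40d)}$.

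Take a union bound over $w\in\mathcal N$ and put $p=2\cdot9^de^{-10d}$. For fixed $\omega$, property (i) fails with probability at most $p$. For fixed $\omega$ and $R$, the norm in (8) exceeds $1/2$ with probability at most $p$.

Rounding $R$ to the nearest multiple of $1/(4d)$ changes that norm by at most $1/4$. With $M=|\mathcal U_s|$, there are $(8d+1)^M$ rounded functions. The lists are independent, so (ii) fails with probability at most
$$\big((8d+1)|\Omega|p\big)^M<\tfrac12.$$
Property (i) fails for some seed with probability at most $|\Omega|p<1/2$. Hence some table has both properties. ∎

The table does not depend on $f$ or on the noise. We fix it once.

### 3.3 Certifying an estimate or obtaining a seed

Let $b$ be an integer with
$$K\le2^b,\qquad K^b\le e^d.\tag{9}$$
Let $\Omega_b$ be the disjoint union of $\mathcal N$ and the family of $b$-element subsets of $\{1,\dots,K\}$. Then $|\Omega_b|\le e^{3d}$.

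Let $A\in\mathbb R^{d\times K}$ have $\|A\|\le1$ and columns $a_t$ with $\|a_t\|\le b^{-1/2}$. An unknown fixed vector $m\in\mathbb R^K$ is observed in three passes:
$$Y=m+\xi,\qquad Y'=m+\xi',\qquad Y''=m+\xi''.$$
The $3K$ errors, listed pass by pass, are martingale differences with conditional variances at most $1$. Define
$$S=\{t:|Y_t-Y'_t|>4\},\qquad Z=\sum_{t\notin S}(Y_t-Y_t')a_t.$$
The test proceeds as follows.

1. If $|S|\ge b$, return the set of the $b$ smallest elements of $S$ as the seed.
2. Otherwise, if $\|Z\|>400\sqrt b$, return a point of $\mathcal N$ nearest to $Z/\|Z\|$ as the seed, breaking ties by a fixed rule.
3. Otherwise, accept. Set $\widehat m_t=Y_t$ for $t\notin S$ and $\widehat m_t=Y_t''$ for $t\in S$.

The plain estimate $AY$ can have mean-square error $d$. The next lemma replaces $d$ by $b$ on acceptance.

**Lemma 4 (Accuracy or unpredictability).** *Each fixed seed in $\Omega_b$ is returned with probability at most $2^{-b}$. Moreover, for an absolute constant $C$,*
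$$\mathbb E\big[\|A(\widehat m-m)\|^2\,\mathbf 1\{\text{accept}\}\big]\le Cb.$$

*Proof.* Put $\bar\xi_t=\xi_t\mathbf 1\{|\xi_t|\le12\}$ and define $\bar\xi'_t$ likewise. Let $z=A\bar\xi$ and $z'=A\bar\xi'$.

*Step 1: a tail bound when there are few large errors.* Let $J$ count the indices with $|\xi_t|>12$. We claim that every fixed unit vector $w$ satisfies
$$\mathbb P\big(\langle z,w\rangle>108\sqrt b,\ J\le5b\big)\le e^{-3b}.\tag{10}$$
Put $\theta_t=\sqrt b\,\langle a_t,w\rangle/12$. Then $|\theta_t\bar\xi_t|\le1$ and $\sum_t\theta_t^2\le b/144$.

Write $\mathbb E_t$ for expectation given the errors preceding $\xi_t$, and let $p_t$ be the corresponding probability of $|\xi_t|>12$. Since $\mathbb E_t\xi_t=0$, the Cauchy–Schwarz inequality gives $|\mathbb E_t\bar\xi_t|\le\sqrt{p_t}$. Using $e^x\le1+x+x^2$ on $[-1,1]$, we obtain
$$\mathbb E_t\exp\big(\theta_t\bar\xi_t-\mathbf 1\{|\xi_t|>12\}\big)\le1+|\theta_t|\sqrt{p_t}+\theta_t^2-(1-e^{-1})p_t\le1+\tfrac32\theta_t^2.$$
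Thus $\mathbb E\exp(\sqrt b\langle z,w\rangle/12-J)\le e^b$, and Markov's inequality proves (10). The same bound holds for the second pass, even if $w$ depends on the first pass.

*Step 2: large errors are rarely repeated.* Let $I=\{t:|\xi_t|>8\}$, which is determined by the first pass. If $t\in I\setminus S$, then $|\xi_t'|\ge|\xi_t|/2$. For $t\in I$, it follows that
$$\mathbb P(t\notin S\mid\text{errors preceding }\xi'_t)\le4/\xi_t^2\le1/16.\tag{11}$$
If $|I|\ge4b$ and $|S|<b$, at least $3b$ of the first $4b$ elements of $I$ lie outside $S$. Hence
$$\mathbb P(|I|\ge4b,\ |S|<b)\le2^{4b}16^{-3b}=2^{-8b}.\tag{12}$$

Next, let $\chi_t$ indicate that $t\in I$ and that fewer than $b$ earlier indices lie in $S$. It is determined before $\xi_t'$. By (11),
$$\mathbb E\Big[\mathbf 1\{|S|<b\}\sum_{t\in I\setminus S}\xi_t^2\Big]\le4\,\mathbb E\sum_t\chi_t\le\frac{64}{15}\,\mathbb E\sum_t\chi_t\mathbf 1\{t\in S\}\le5b.\tag{13}$$

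Let $\mathcal G=\{|S|<b,\ |I|<4b\}$. Outside $S\cup I$, both $|\xi_t|$ and $|\xi_t'|$ are at most $12$. So on $\mathcal G$, each of the first two passes has at most $5b$ errors exceeding $12$ in absolute value. The coefficients defining $Z$ and $z-z'$ differ only on $S\cup I$, and by at most $28$. Consequently,
$$\|Z-(z-z')\|\le28\sqrt{5b}\le63\sqrt b\quad\text{on }\mathcal G.\tag{14}$$

*Step 3: the seed.* Suppose a fixed $b$-element set is returned. Each of its indices satisfies $|\xi_t|>2$ or $|\xi_t'|>2$. There are $2^b$ ways to choose one alternative per index, and each has probability at most $4^{-b}$. This gives the bound $2^{-b}$.

Suppose instead that a fixed $w\in\mathcal N$ is returned. Then $|S|<b$ and $\langle Z,w\rangle>300\sqrt b$. On $\mathcal G$, inequality (14) forces $\langle z,w\rangle>108\sqrt b$ or $\langle z',-w\rangle>108\sqrt b$. By (10) and (12), the probability is at most $2e^{-3b}+2^{-8b}\le2^{-b}$.

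*Step 4: acceptance.* Suppose the test accepts, $\mathcal G$ holds and $\|z\|>571\sqrt b$. Then (14) gives $\|z-z'\|\le463\sqrt b$, so
$$\langle z',z/\|z\|\rangle>108\sqrt b.$$
The direction $z/\|z\|$ is determined by the first pass. By (10) and (12), acceptance with $\|z\|>571\sqrt b$ has probability at most $2^{-b}\le1/K$. Since $\|z\|^2\le144K$ always,
$$\mathbb E[\|z\|^2\mathbf 1\{\text{accept}\}]\le571^2b+144.$$
Finally,
$$\|\widehat m-m-\bar\xi\|^2\le\sum_{t\in S}\big(2(\xi_t'')^2+288\big)+\sum_{t\in I\setminus S}\xi_t^2.$$
The set $S$ is determined before the third pass. Together with (13), this bounds the expectation of the right side on $\{|S|<b\}$ by $295b$. The lemma follows because $\|A\|\le1$. ∎

### 3.4 The oracle and its error

Choose sparsities $1=s_1\le\dots\le s_r\le d$ and radii $\mu_1,\dots,\mu_r$. Put
$$b_j=\big\lceil s_{j+1}\log_2(2d)+\log_2K\big\rceil\quad(j<r),\qquad b_r=d,\qquad n=\Big\lfloor\frac N{3r(q+1)K}\Big\rfloor.$$
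We require $n\ge1$, and we require (9) for each $b_j$ with $j<r$. For $j\ge2$, fix a table from Lemma 3 for $\mathcal U_{s_j}$ and $\Omega_{b_{j-1}}$. Let $v_j$ be given by (6) with $\mu=\mu_j$.

Round $j$ has three steps.

1. Choose $K$ directions. In round $1$, use each $e_i$ exactly $K/d$ times. In later rounds, use the list indexed by the previous seed. Let $U$ have these directions as columns, and put $P=(UU^\top)^{-1}U$.
2. Make three passes of measurements along these directions with radius $\mu_j$. Divide by $v_j$ to obtain $Y,Y',Y''$.
3. If $j=r$, output $v_rPY$. Otherwise, run the test with $b=b_j$ and $A=\sqrt{K/(2d)}\,P$. On acceptance, output $v_jP\widehat m$. On rejection, pass the seed to round $j+1$.

In every round $UU^\top\succeq\frac K{2d}I_d$. Hence $\|P\|^2\le2d/K$, and the columns of $P$ have norm at most $2d/K$. Since (9) implies $b_j\le d$, the matrix $A$ meets the requirements of the test.

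**Theorem 5.** *Let $N\ge C\Lambda d^2$. With suitable parameters, this deterministic oracle attains the upper bound in (1) within the number of rounds stated in Theorem 1. With $r=1$, it attains the upper bound in (2).*

*Proof.* Since $PU^\top=I_d$, equation (5) splits the error of an output in round $j$ into a smoothing part $P(R_{\mu_j}(u_t))_{t\le K}$ and a noise part.

The smoothing part always has norm at most $\sqrt{2d}\,C_1L\mu_j^\tau$. For $j\ge2$, call a seed *bad* if it satisfies (8) for $R=R_{\mu_j}/(C_1L\mu_j^\tau)$. The set of bad seeds depends on $f$ but not on the noise. Apply Lemma 4 conditionally on the start of round $j-1$. By Lemma 3, round $j$ is reached with a bad seed with probability at most
$$(2d)^{s_j}2^{-b_{j-1}}\le1/K.$$
For every other seed, Lemmas 2 and 3 bound the squared smoothing part by
$$CL^2\mu_j^{2\tau}B_j,\qquad B_j=1+d\,s_j^{-\bar\tau}.$$
Its expectation on the event of reaching round $j$ therefore has a bound of the same form. This also holds for $j=1$, because $B_1>d$.

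For $j<r$, Lemma 4 bounds the expected squared noise part, on the event of stopping in round $j$, by $Cv_j^2db_j/K$. For $j=r$, orthogonality of martingale differences gives the bound $v_r^2\operatorname{tr}(PP^\top)\le2v_r^2db_r/K$.

Since $nK\ge cN/r$, summing over the rounds gives
$$\mathbb E\|\widehat g-\nabla f(0)\|^2\le C\sum_{j=1}^r\Big(L^2B_j\mu_j^{2\tau}+\frac{r\sigma^2db_j}{N\mu_j^2}\Big).$$
Choose each $\mu_j$ to balance its two terms. Then
$$\mathbb E\|\widehat g-\nabla f(0)\|^2\le CL^{2/\beta}\sum_{j=1}^r\Big(\frac{r\sigma^2d\,\Gamma_j}N\Big)^{\tau/\beta},\qquad\Gamma_j=B_j^{1/\tau}b_j.\tag{15}$$
For $r=1$, we have $\Gamma_1\le Cd^{1+1/\tau}$, which proves the upper bound in (2). This choice also proves the upper bound in (1) when $d$ is bounded in terms of $\beta$. For large $d$, we distinguish three cases.

*Case $\beta>3$.* Take $r=2$ and $s_2=\lceil\sqrt d\,\rceil$. Then $\Gamma_1\le Cd^{1/\tau+1/2}\log d\le Cd$. Also $B_2\le2$, so $\Gamma_2\le Cd$.

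*Case $2<\beta\le3$.* Take
$$r=2+\lfloor1/(\beta-2)\rfloor,\qquad s_j=\big\lceil d^{(j-1)/((r-1)\tau)}\big\rceil.$$
Then $r/(r-1)<\tau$. For $j<r$,
$$\Gamma_j\le Cd^{1/\tau}\frac{s_{j+1}}{s_j}\log d\le Cd^{r/((r-1)\tau)}\log d\le Cd.$$
Again $B_r\le2$, so $\Gamma_r\le Cd$.

*Case $1<\beta\le2$.* Take $s_j=2^{j-1}$, with $r$ maximal subject to $s_r\le d/\log^3d$. Then $r\le C\log d$, and $\Gamma_j\le Cd^{1/\tau}\log^3d$ for all $j$.

In each case $b_j\log K\le Cs_r\log^2d=o(d)$ for $j<r$, so (9) holds. The assumption on $N$ ensures $n\ge1$. In the first two cases, (15) is at most $C\Phi(2)$. In the third, $\tau/\beta\le1/2$, so it is at most $C\log^3(d)\,\Phi(\beta/\tau)$. ∎

## 4 Convergence Analysis

We now use the oracle in gradient descent, viewed as a perturbed contraction as in [1]. Let $\mathcal F_\kappa$ contain the functions satisfying Assumption 1 with $L=1$ and $I_d\preceq\nabla^2f\preceq\kappa I_d$, whose minimiser lies in the unit ball.

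Loginov et al. [10, Theorem 1(b) and Lemma E.5] prove the following lower bound for $\beta>2$, $d\ge2$ and $N\ge1$. Under independent standard Gaussian noise, every randomised method using $N$ evaluations has worst-case expected optimality gap on $\mathcal F_3$ at least
$$c\min\{1,(d^2/N)^{(\beta-1)/\beta}\}.$$
The next theorem matches this bound for every fixed $\kappa\ge3$.

**Theorem 6.** *Let $\beta>2$, $\kappa>1$ and $\sigma=1$. For all $d\ge2$ and $N\ge1$, there is a deterministic method using at most $N$ evaluations whose output satisfies*
$$\mathbb Ef(\widehat x)-\min f\le C_{\beta,\kappa}\min\Big\{1,\Big(\frac{d^2}N\Big)^{(\beta-1)/\beta}\Big\}$$
*for every $f\in\mathcal F_\kappa$ and every noise satisfying Assumption 2.*

*Proof.* If $N/d^2$ is bounded in terms of $\beta$ and $\kappa$, output $0$, whose gap is at most $\kappa/2$. Otherwise, put
$$\theta=1-\frac1\kappa,\qquad J=\Big\lceil\kappa\log\frac N{d^2}\Big\rceil,\qquad N_j=\Big\lceil Cd^2+\frac N{2\kappa}\theta^{J-j}\Big\rceil,$$
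with $C$ as in Theorem 5. Then $\sum_{j=1}^JN_j\le N/2+J(Cd^2+1)\le N$.

Starting from $x_0=0$, set $x_j=x_{j-1}-\widehat g_j/\kappa$, where $\widehat g_j$ is the oracle at $x_{j-1}$ with budget $N_j$. Let $\Delta_j=\mathbb Ef(x_j)-\min f$. The descent inequality and strong convexity give
$$\Delta_j\le\theta\Delta_{j-1}+\frac1{2\kappa}\mathbb E\|\widehat g_j-\nabla f(x_{j-1})\|^2.$$
Apply Theorem 5 conditionally on the past and unroll the recursion:
$$\Delta_J\le\frac{\kappa d^2}{2N}+C_{\beta,\kappa}\Big(\frac{d^2}N\Big)^{\tau/\beta}\sum_{j=1}^J\theta^{(J-j)/\beta}.$$
The sum is bounded in terms of $\beta$ and $\kappa$, so $\widehat x=x_J$ has the claimed gap. ∎

## 5 Comparison with Randomised and Fixed Oracles

### 5.1 Randomised oracles

The benchmark follows from standard arguments, which we give in Appendix A.

**Proposition 7.** *For $\beta>1$, we have $\mathcal R_{\rm rand}\ge c\Phi(2)$. If $N\ge Cd^2$, we also have $\mathcal R_{\rm rand}\le C\Phi(2)$.*

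### 5.2 Lower bounds for deterministic oracles

On a finite set, a typical linear function has a much smaller Lipschitz constant than it has on $\mathbb R^d$. We can therefore almost cancel it there with a regularised Shepard interpolant [21].

**Lemma 8 (Hiding a gradient).** *There are $c_0,c_1>0$, depending only on $\beta$, with the following property. Let $X\subset\mathbb R^d$ have $1\le|X|\le N+1$, put $k=\lceil\log_2(2N)\rceil$, and suppose $k^3\le c_0d$. For $\delta>0$, let*
$$G=c_1\sqrt d\,k^{-3/2}L^{1/\beta}\delta^{\tau/\beta}.$$
*For every $w$ in a subset of the unit sphere of normalised measure at least $1/2$, there is a function $f_w$ satisfying Assumption 1 with*
$$\max_{x\in X}|f_w(x)|\le\delta,\qquad\sup_{x\in\mathbb R^d}\|\nabla f_w(x)-Gw\|\le G/10.$$

*Proof.* For a uniform unit vector $w$, we have $\mathbb P(|\langle w,e_1\rangle|>t)\le2e^{-dt^2/2}$. A union bound shows that, with probability at least $1/2$,
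$$G|\langle w,y-y'\rangle|\le\lambda\|y-y'\|\quad(y,y'\in X),\qquad\lambda=3G\sqrt{k/d}.\tag{16}$$
Fix such a $w$ and put $\eta=\delta/(6\lambda)$. For $y\in X$, define
$$\ell_y(x)=\sqrt{\eta^2+\|x-y\|^2},\qquad \ell=\min_{y\in X}\ell_y,\qquad\phi_y=\frac{\ell_y^{-2k}}{\sum_{y'\in X}\ell_{y'}^{-2k}}.$$
Let $H=G\sum_y\langle w,y\rangle\phi_y$ and $f_w(x)=G\langle w,x\rangle-H(x)$.

Separating the points with $\ell_y\le2\ell$ from the others gives
$$\sum_y\phi_y\ell_y\le2\ell+|X|\,2^{1-2k}\ell\le3\ell.\tag{17}$$
Along a unit-speed line, $\ell_y^2$ is a monic quadratic whose two roots are at distance $\ell_y$ from the current parameter. The $j$-th derivative of $\log\ell_y$ is therefore at most $(j-1)!\,\ell^{-j}$ in absolute value. The chain rule, the quotient rule and polarisation yield
$$\|\nabla^j\phi_y\|\le C_jk^j\ell^{-j}\phi_y,\qquad j\ge1.$$

Let $y_0\in X$ be nearest to $x$, so that $\|y-y_0\|\le2\ell_y(x)$. Since $\sum_y\phi_y=1$, we may subtract $\langle w,y_0\rangle$ from each coefficient when differentiating $H$. By (16) and (17),
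$$\|\nabla^jH(x)\|\le C_j\lambda k^j\ell^{1-j}\le C_j\lambda k^j\eta^{1-j},\qquad j\ge1.\tag{18}$$
For $x\in X$, we have $y_0=x$ and $\ell=\eta$. The same estimates then give $|f_w(x)|\le6\lambda\eta=\delta$.

Interpolating (18) between $j=q$ and $j=q+1$ bounds the Hölder constant of $\nabla^qf_w$ by
$$C\lambda k^\beta\eta^{-\tau}\le C(\lambda k)^\beta\delta^{-\tau}\le L,$$
provided $c_1$ is small. Finally, (18) with $j=1$ gives $\|\nabla H\|\le CG\sqrt{k^3/d}\le G/10$, provided $c_0$ is small. ∎

**Theorem 9.** *For $\beta>1$ and $N\ge2$,*
$$\mathcal R_{\rm fix}\ge c\,\frac{\Phi(2+1/\tau)}{\log^3N},\qquad\mathcal R_{\rm det}\ge c\,\frac{\Phi(\beta/\tau)}{\log^3N}.$$
*The first bound holds for independent Gaussian noise. The second holds for noise drawn afresh from a law that depends only on the query point.*

*Proof.* Note that $\Phi(2+1/\tau)=d\,\Phi(1)$ and $\Phi(\beta/\tau)=d\,\Phi(0)$. If $k^3>c_0d$, both claims follow from Proposition 7, whose lower bound uses Gaussian noise. Assume therefore that $k^3\le c_0d$. After decreasing $c_0$, this also makes $d$ large.

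*Fixed stencils.* Apply Lemma 8 to the query set with $\delta^2=d\sigma^2/(50N)$. A spherical cap of Euclidean radius $1$ has measure at most $e^{-d/8}$. The admissible directions thus contain a $1$-separated set of at least $e^{d/8}/2$ points. The corresponding gradients $\nabla f_w(0)$ are $0.8G$-separated.

Under Gaussian noise, the law of the answers for each $f_w$ has Kullback–Leibler divergence at most $N\delta^2/(2\sigma^2)=d/100$ from pure noise. By Fano's inequality, every decoder errs with average probability at least $1/2$. Some $f_w$ therefore gives mean-square error at least $(0.4G)^2/2\ge c\,d\,k^{-3}\Phi(1)$.

*Adaptive oracles.* Run the oracle with every answer equal to $0$. Let $X$ consist of its queries and the origin, and let $g_0$ be its output. Apply Lemma 8 with $\delta^2=\sigma^2/(2N)$. One of the functions $f=\pm f_w$ satisfies $\|g_0-\nabla f(0)\|\ge0.9G$.

At points outside $X$, return the exact value. At $x\in X$, return
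$$2Nf(x)\ \text{ with probability }\frac1{2N},\qquad 0\ \text{ otherwise}.\tag{19}$$
This answer has mean $f(x)$ and variance at most $2N\delta^2=\sigma^2$. With probability at least $1/2$, all answers are zero and the output is $g_0$. The mean-square error is at least $(0.9G)^2/2\ge c\,d\,k^{-3}\Phi(0)$. ∎

### 5.3 A separation for stationary points

For $\beta<2$, the gap also holds for optimisation methods that never form a gradient estimate.

**Theorem 10.** *Fix $1<\beta<2$ and $0<\varepsilon\le1/10$. Let Assumptions 1 and 2 hold with $L=\sigma=1$, and let $|f|\le1$. Consider finding a point with $\|\nabla f(x)\|\le\varepsilon$ with probability at least $3/4$. As $d\to\infty$, the deterministic evaluation complexity is $d^{\beta/(\beta-1)}$ up to powers of $\log d$. The randomised complexity is $O(d^2)$. The constants may depend on $\beta$ and $\varepsilon$.*

*Proof.* For the upper bounds, estimate the gradient at the current point and stop if $\|\widehat g\|\le3\varepsilon/4$. Otherwise, move a distance $\eta=(\varepsilon/4)^{1/\tau}$ in the direction $-\widehat g$.

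If every estimation error is at most $\varepsilon/4$, stopping is correct, and each move decreases $f$ by at least $\eta\varepsilon/2-\eta^\beta=\eta\varepsilon/4$. So $J=\lceil8/(\eta\varepsilon)\rceil+1$ estimates suffice. By Markov's inequality, it is enough that each has mean-square error at most $\varepsilon^2/(64J)$. Theorem 5 and Proposition 7 give the stated costs.

For the lower bound, let a deterministic method use $N\le c(d/\log^3d)^{\beta/\tau}$ evaluations. Let $X$ contain its queries and its output when all answers are zero. Apply Lemma 8 with $L=1/5$, choosing $\delta$ so that $G=2\varepsilon$. For small $c$ and large $d$,
$$\delta^2=C(\varepsilon^2k^3/d)^{\beta/\tau}\le\frac1{2N}.$$

Put $a=(5G^\beta)^{1/\tau}\le1$ and $f=a\sin(f_w/a)$. Then $|f|\le1$ everywhere and $|f|\le\delta$ on $X$. Since $\|\nabla f_w\|\le2G$,
$$\big|\cos(f_w(x)/a)-\cos(f_w(y)/a)\big|\le2\big(G\|x-y\|/a\big)^\tau.$$
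The Hölder constant of $\nabla f$ is therefore at most $1/5+4G^\beta/a^\tau=1$.

For large $d$, we have $\delta\le a/2$. Hence $\|\nabla f\|\ge0.9G\cos(1/2)>\varepsilon$ throughout $X$. Under the noise (19), the method outputs a point of $X$ with probability at least $1/2$, so it does not meet the required success probability. ∎

## 6 Conclusion and discussion

We have identified the cost of deterministic gradient estimation under martingale noise with bounded variance. Fixed stencils, including spherical designs, lose a power of the dimension. Adaptivity removes the loss entirely for $\beta>2$, and up to logarithms for $\beta=2$. For $\beta<2$, a polynomial loss remains for every deterministic oracle.

Three limitations remain. The table in Lemma 3 is exponentially large and is obtained by an existence argument, so we claim no computational efficiency. The logarithmic factors in (1) and (2) are not shown to be sharp. Finally, two rounds are optimal for $\beta>3$ when $N$ is polynomial in $d$, but we have not determined the least number of rounds for $\beta\le3$.

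## Appendix A: Proof of Proposition 7

*Upper bound.* We use the random-frame estimator of [10]. Draw $M=\lfloor N/((q+1)d)\rfloor\ge d$ independent uniformly random orthonormal bases. Make one measurement $Y(u)$, with $n=1$, along each basis vector. Output $M^{-1}\sum_uY(u)u$.

Each basis reproduces the linear part of (5) exactly. Its smoothing error has norm at most $\sqrt d\,C_1L\mu^\tau$. By the sphere-to-ball identity [7], the mean of that error is
$$\sum_lc_l\rho_l\,\mathbb E\nabla F(\mu\rho_lV),$$
where $V$ is uniform in the unit ball. By (4), this mean has norm at most $C_1L\mu^\tau$. Since $M\ge d$, the averaged smoothing error has second moment at most $CL^2\mu^{2\tau}$. The noise has second moment at most $v^2d/M\le Cd^2\sigma^2/(N\mu^2)$. Balancing the two terms gives $C\Phi(2)$.

*Lower bound.* We use Assouad's method, in the adaptive form familiar from [22]. Fix a smooth function $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ that vanishes on $[1,\infty)$. For $w\in\{\pm1\}^d$, put
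$$f_w(x)=a\langle w,x\rangle\,\chi(\|x\|^2/\mu^2),\qquad a=cL\mu^\tau/\sqrt d.$$
For small $c$, these functions satisfy Assumption 1. Moreover, $\nabla f_w(0)=aw$.

Let $\mathbb P_w$ be the law of the transcript under independent Gaussian noise of variance $\sigma^2$. Let $w^{(i)}$ be $w$ with its $i$-th sign reversed. The chain rule for divergence gives
$$\sum_{i=1}^d\mathrm{KL}(\mathbb P_w\,\|\,\mathbb P_{w^{(i)}})\le\frac{2a^2\mu^2N}{\sigma^2}.$$
Choose $\mu$ so that the right side equals $d/2$. By Pinsker's and Jensen's inequalities, the total variation distance, averaged over $w$ and $i$, is at most $1/2$. Any estimate then has the wrong sign in at least $d/4$ coordinates on average. Its worst-case mean-square error is at least $a^2d/4\ge c\Phi(2)$. ∎
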